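\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\title{Complexity of deterministic stepsize rules in every dimension, including why
steepest descent can match the exponent of cubic regularization only in
$o(\log^2(1/\eps))$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many iterations steepest descent needs, with the best possible stepsizes, to
reach gradient norm $\eps$ on nonconvex functions of $n$ variables with Lipschitz gradient and
Hessian. We consider all deterministic rules that choose positive stepsizes from evaluations
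made at the iterates. The optimal worst-case complexity is $\eps^{-3/2+o(1)}$, the order of
cubic regularization, if and only if $n=o(\log^2(1/\eps))$. It has the dimension-free order
$\eps^{-7/4+o(1)}$ as soon as $n/\log^2(1/\eps)$ tends to infinity. In $\log^3(1/\eps)$
variables, every such rule is therefore slower than a known first-order method by a factor
$\eps^{-1/4+o(1)}$. For rules that satisfy an Armijo condition, we determine the cost of the
dimension for every $n$, up to constants in the exponent. In fixed dimension this cost is
exponential in $n$, although one rule using only gradients is $o(\eps^{-3/2})$ on each fixed
function with given Lipschitz constants.
\end{abstract}

\section{Introduction}

Lower complexity bounds in optimization usually rely on a different function for each accuracy
$\eps$, and often on a number of variables that grows with $1/\eps$. Gratton, Sim and Toint
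\cite{GST} pointed out that this matters: on any single function, the classical
$\calO(\eps^{-2})$ bound for steepest descent improves to $o(\eps^{-2})$. They asked whether
more can be gained for specific methods. Hinder and Jiang \cite{HinJia} have since shown that,
in several standard settings, fixing the function gains little.

For steepest descent on functions with Lipschitz Hessian, the answer depends on the stepsizes.
Classical choices may need nearly $\eps^{-2}$ iterations on a fixed function \cite{CGT10},
whereas cubic regularization needs $\calO(\eps^{-3/2})$ \cite{NP}. He and Jiang \cite{HeJia}
recently obtained $\calO(\eps^{-7/4})$ in every dimension by a suitable choice of stepsizes. No
first-order method has a better dimension-free order (see \cite{Zhou}, which improves on
\cite{CDHS}). But this lower bound needs polynomially many variables, since cubic
regularization with finite differences uses $\calO(n\eps^{-3/2})$ gradients \cite{CGT12}. When
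only the gradient is Lipschitz continuous, a bounded number of variables already forces the
dimension-free exponent \cite{ZLS,OPW}. The role of the dimension under higher-order smoothness
is raised as an open question in \cite{ZLS}.

We determine how many variables it takes for steepest descent to lose the benefit of a fixed
dimension. For deterministic rules with positive stepsizes that evaluate the function only at
the iterates, the optimal exponent moves from $3/2$ to $7/4$ when $n$ passes through the scale
$\log^2(1/\eps)$.

Several ingredients have precedents. Sweeps of stepsizes given by reciprocals of estimated
eigenvalues are used in \cite{Fle}, and recursive interlacing of long and short steps in
\cite{AGZ,Kel}. Our clipping of the stepsizes is similar to that of \cite{HeJia}. The weighted
logarithmic potential behind our lower bounds follows an idea of Musco, Musco and Sidford
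\cite{MMS}. They used it to show that approximating $1/x$ on polylogarithmically many short
intervals may require polynomials of high degree. Hiding the increase of a function between
distant iterates is also a known device, see \cite{CBS}.

Section~\ref{main-s} states the results, and Section~\ref{seq-s} proves two lemmas on sequences
of numbers. The first leads to the upper bound in Section~\ref{upper-s}, and the second to the
lower bounds in Section~\ref{lower-s}.

\medskip\noindent
{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and the norms it induces,
$\|\cdot\|_F$ for the Frobenius norm, and $[a]_+=\max(a,0)$. Logarithms are natural unless a
base is shown, and
\[
U=\log(1/\eps).
\]
The letter $C$ denotes a positive absolute constant, which may change from one occurrence to the
next.

\section{Stepsize rules and their complexity}\label{main-s}

We consider twice continuously differentiable functions $f:\R^n\to\R$ that are bounded below and
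satisfy
\begin{equation}\label{smooth}
\|\nabla^2f(x)\|\le1 \quad\mbox{and}\quad \|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\|
\qquad\mbox{for all }x,x'.
\end{equation}
Other Lipschitz constants reduce to these by scaling. Let $\calF_n$ be the set of such functions
with $f(0)-\inf f\le1$. Steepest descent generates
\[
x_0=0,\qquad x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),
\]
and, as in \cite{GST}, we set $k(\eps)=\min\{k\ge0\mid\|g_k\|\le\eps\}$.

A \emph{stepsize rule} is any deterministic map that gives $\alpha_k>0$ from $n$, $\eps$ and the
values of $f$, $\nabla f$ and $\nabla^2f$ at $x_0,\ldots,x_k$. Its memory and computing time are
unrestricted, and it need not decrease $f$. It cannot evaluate $f$ at a trial point and then
reject that point. We call it an \emph{Armijo rule} if, for every $f\in\calF_n$,
\begin{equation}\label{armijo}
f(x_k)-f(x_{k+1})\ge\tfrac14\alpha_k\|g_k\|^2\qquad\mbox{for all }k<k(\eps).
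\end{equation}
Let $\calK(n,\eps)$ be the infimum of $\sup_{f\in\calF_n}k(\eps)$ over all stepsize rules, and
$\calK_A(n,\eps)\ge\calK(n,\eps)$ the infimum over Armijo rules. Finally, define
\begin{equation}\label{psi}
\Psi=\Psi(n,\eps)=\min\left[\,n,\ \sqrt{n\log\big(1+U^2/n\big)}\,\right].
\end{equation}
Note that $\Psi\le U$.

\begin{theorem}\label{main}
There are positive absolute constants $\kappa_1,\kappa_2,\kappa_3$ and $\eps_0$ such that, for
all $n\ge1$ and $\eps\in(0,\eps_0]$,
\begin{equation}\label{mainA}
\kappa_1\,e^{\kappa_1\Psi}\,\eps^{-3/2}\ \le\ \calK_A(n,\eps)\ \le\ e^{\kappa_2\Psi}\,\eps^{-3/2}
\end{equation}
and
\begin{equation}\label{mainB}
\calK(n,\eps)\ \ge\ U^{-4}\,\eps^{-3/2-b},
\qquad\mbox{where}\qquad b=\frac1{2+2\sqrt{1+\kappa_3U^2/n}}.
\end{equation}
The upper bound in \eqref{mainA} is achieved by a rule that uses only gradients.
\end{theorem}

The proof occupies Sections~\ref{seq-s} to \ref{lower-s}. To draw its main consequence, we use
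\cite[Theorem~4.2]{HeJia}. That result gives a stepsize rule, in our sense, for which
$k(\eps)\le C\eps^{-7/4}$ for all $n$, all $f\in\calF_n$ and all $\eps\le1$.

\begin{corollary}\label{critical}
Let $n=n(\eps)$ and let $\eps$ tend to zero. Then $\calK(n,\eps)=\eps^{-3/2+o(1)}$ if and only
if $n=o(U^2)$, and the same holds for $\calK_A$. If $n/U^2$ tends to infinity, then
$\calK(n,\eps)=\eps^{-7/4+o(1)}$.
\end{corollary}

\begin{proof}
Let $\theta=n/U^2$. If $\theta\to0$, then $\Psi/U\le\sqrt{\theta\log(1+1/\theta)}\to0$, and
\eqref{mainA} and \eqref{mainB} give the exponent $3/2$. Otherwise $b$ is bounded away from zero
along a sequence of accuracies. If $\theta\to\infty$, then $b\to1/4$, and the bound of
\cite{HeJia} applies.
\end{proof}

For $n=\lceil U^3\rceil$, the bound \eqref{mainB} is at least $\eps^{-7/4}/(CU^4)$. The
first-order method of \cite{CGT12} then needs only $\calO(U^3\eps^{-3/2})$ evaluations. Thus
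stepsize rules, which are optimal when the dimension is unrestricted, lose almost a factor
$\eps^{-1/4}$ in this dimension. At the other end, $\Psi=n$ when $n$ is fixed and $\eps$ is
small. Armijo rules then reach the order $\eps^{-3/2}$, but their constant must be exponential
in $n$.

\section{Two results about sequences}\label{seq-s}

On a quadratic, a step of size $1/\mu$ multiplies the gradient's component along an eigenvector
with eigenvalue $\lambda$ by $1-\lambda/\mu$. It removes the component if $\mu=\lambda$ and
amplifies it if $\mu$ is much smaller. On other functions, a removed component comes back as a
small error. Our first result orders the steps so that such errors never grow too large.

\begin{lemma}\label{list}
Let $\gamma\in[\eps,1]$ and $\gamma<\lambda_1<\cdots<\lambda_m\le1$, where $0\le m\le n$. Define
\begin{equation}\label{Ndef}
V=\log\big(1+U/\sqrt n\big)\qquad\mbox{and}\qquad N=\min\Big[2^n,\ (n+1)e^{5\sqrt{nV}}\Big].
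\end{equation}
There is a list $\mu_1,\ldots,\mu_J$ with entries in $\{\gamma,\lambda_1,\ldots,\lambda_m\}$,
with $J\le N$ and $\mu_J=\gamma$, that has the following property. Whenever $\lambda_l>\mu_j$,
there is an $i<j$ such that
\begin{equation}\label{ampl}
\mu_i=\lambda_l\qquad\mbox{and}\qquad
\prod_{i<p<j}\max\Big[1,\frac{\lambda_l}{\mu_p}\Big]\le\Big(\frac{e^{\sqrt n}\mu_j}{\gamma}\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u(\mu)=\sqrt n+\log(\mu/\gamma)$, $u_l=u(\lambda_l)$ and $u_0=u(\gamma)$. Start from the
list $(\gamma)$. For $l=1,\ldots,m$, scan the current list from left to right. Insert a copy of
$\lambda_l$ before the first entry. Also insert one before a later entry $\mu$ if the sum of
$u_l-u(\mu')$, over the entries $\mu'$ strictly between the latest copy and $\mu$, exceeds
$u(\mu)/2$. After this scan, \eqref{ampl} holds for $\lambda_l$. Later scans only insert entries
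larger than $\lambda_l$. These contribute a factor one to the product and impose no condition on
$\lambda_l$, so the property is preserved.

Let $P_l$ be the length of the list after scan $l$, and let $Y_l$ be the sum of
$\log(u_l/u(\mu))$ over its entries. Then $P_0=1$, $Y_0=0$, $P_l\le2P_{l-1}$ and
\[
Y_l=Y_{l-1}+P_{l-1}\log(u_l/u_{l-1}).
\]
Consider the copies inserted in scan $l$ after the first one. At most $2\sum_\mu(1-u(\mu)/u_l)$
of them precede an entry with $u(\mu)\le u_l/2$. Each of the others ends a stretch of entries
over which $u_l-u(\mu')$ sums to more than $u_l/4$. These stretches are disjoint, so there are at
most $4\sum_\mu(1-u(\mu)/u_l)$ of them. Since $1-x\le\log(1/x)$, we obtain
$P_l\le P_{l-1}+1+6Y_l$. For $\sigma>0$, the quantity $Z_l=P_l+6Y_l/\sigma$ thus satisfies
\[
Z_l\le1+(1+\sigma)\Big(P_{l-1}+\frac{6Y_l}{\sigma}\Big)
\le1+(1+\sigma)\Big(1+\frac6\sigma\log\frac{u_l}{u_{l-1}}\Big)Z_{l-1}.
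\]
Because $\log(u_m/u_0)\le V$, we deduce that $P_m\le(n+1)\exp(n\sigma+6V/\sigma)$. Choosing
$\sigma=\sqrt{6V/n}$ completes the proof.
\end{proof}

Our second result goes in the opposite direction. When eigenvalues are in geometric progression
and close enough to each other, a step increases a weighted sum of the logarithms of the
components, except for a boundary term. This is so even if the step reduces one component by the
large factor $e^{\beta}$.

\begin{lemma}\label{kernel}
There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge1$ be an integer,
$h>0$, $\beta\ge1$, $0\le\eta\le\min[1,h]$ and $0<c'<c<\frac12$. Suppose that
\begin{equation}\label{cond}
C_0\,ch\,(c\beta+1)\le1-2c.
\end{equation}
Define $\psi(\theta)=\max\big[\log|1-\theta|,-\beta\big]-4\eta\theta\,{\bf 1}_{\{\theta<1/2\}}$.
Then, for all $\theta\in(0,2]$,
\begin{equation}\label{kern}
2c^2h\sum_{i=1}^me^{-cih}\,\psi\big(\theta e^{ih}\big)
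\ \ge\ (1-2c)\,\theta^c-\frac{2c^2}{c'(c-c')}\,e^{-(c-c')mh}\,\theta^{c'}.
\end{equation}
\end{lemma}

\begin{proof}
We use the classical Mellin integral
\[
\int_0^\infty x^{-c-1}\log|1-x|\,dx=\frac\pi c\cot(\pi c)\ \ge\ \frac{1-2c}{c^2},
\]
where the inequality follows from the concavity of $x\cot x$ on $(0,\pi/2)$. Hence the function
$w(v)=e^{-cv}\psi(e^v)$ has integral at least $(1-2c)/c^2-8\eta$ over $\R$.

The total variation of $w$ is at most $C(\beta+1/c)$. Indeed, the term containing $\eta$
contributes at most $8$. The other term has variation at most $C\beta$ on $[-1,1]$. The modulus
of its derivative is at most $3e^{v/2}$ for $v\le-1$, and at most $(cv+2)e^{-cv}$ for $v\ge1$.

A Riemann sum with mesh $h$ differs from the integral by at most $h$ times the total variation.
Since $\eta\le h$, condition \eqref{cond} with $C_0$ large enough gives
\[
h\sum_{i\in\mathbb Z}e^{-cih}\psi\big(\theta e^{ih}\big)
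=\theta^c\,h\sum_{i\in\mathbb Z}w(\log\theta+ih)\ \ge\ \frac{1-2c}{2c^2}\,\theta^c .
\]
The terms with $i\le0$ are nonpositive, because $\psi\le0$ on $(0,2]$. As
$\psi(x)\le[\log x]_+\le x^{c'}/c'$, the terms with $i>m$ sum to at most
\[
\frac{\theta^{c'}}{c'}\,h\sum_{i>m}e^{-(c-c')ih}\le\frac{\theta^{c'}e^{-(c-c')mh}}{c'(c-c')}.
\]
Removing these two groups of terms yields \eqref{kern}.
\end{proof}

\section{Application to a stepsize rule and associated complexity bounds}\label{upper-s}

\subsection{The rule}

Let $\eps\le1/e$. With $N$ given by \eqref{Ndef}, define
\begin{equation}\label{params}
\Gamma=16nNe^{\sqrt n},\quad \gamma=\big(30n^{3/2}\Gamma\eps\big)^{1/2},\quad
D=\frac{\eps^2}\gamma,\quad r=\frac{3\eps}\gamma,\quad \delta=\frac\gamma\Gamma=10n^{3/2}r,
\end{equation}
and $\omega=2^{-1/n}$. If $\gamma>1$ or $n>U^2$, we simply take $\alpha_k=1$ for all $k$.
Otherwise the iterations are grouped in \emph{sweeps} $s=0,1,\ldots$, and we stop at the first
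iterate whose gradient has norm at most $\eps$. A sweep ends by being either \emph{completed} or
\emph{aborted}, and an aborted sweep $s$ records a pair of vectors $(d_s,w_s)$. Sweep $s$ is as
follows.

\begin{description}
\item[Step 1: model.] Let $B_s$ minimize
\[
E_s(B)=\omega^s\|B\|_F^2+\sum_{s'<s,\ s'\ \rm aborted}\omega^{s-1-s'}\|Bd_{s'}-w_{s'}\|^2
\]
over symmetric matrices with $\|B\|\le1$. Let $\mu_1,\ldots,\mu_J$ be the list given by
Lemma~\ref{list} for the distinct eigenvalues of $B_s$ that exceed $\gamma$.
\item[Step 2: iterations.] For $j=1,\ldots,J$, perform the following two iterations.
\begin{description}
\item[(a) Short step.] Let $\hat g$ be the current gradient and $d=\hat g/\|\hat g\|$. Take the
stepsize $\delta\eps/\|\hat g\|$. Let $g^{(j)}$ be the new gradient and
$w=(\hat g-g^{(j)})/(\delta\eps)$. If $\|w-B_sd\|>\delta$, record $(d_s,w_s)=(d,w)$ and abort the
sweep.
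\item[(b) Main step.] Take the stepsize $\alpha^{(j)}=\min\big[1/\mu_j,\ D/\|g^{(j)}\|^2\big]$.
If $\sum_{i\le j}\alpha^{(i)}\|g^{(i)}\|^2\ge D$, end the sweep as completed.
\end{description}
\end{description}

Since $\mu_J=\gamma$ and $\|g^{(J)}\|>\eps$, the sweep ends at $j=J$ at the latest. The rule uses
only gradients at the iterates, and the matrix $B_s$ serves only to select scalars.

\begin{lemma}\label{sweep}
Suppose that $f$ satisfies \eqref{smooth}. The polygonal path followed during a sweep has length
at most $r$, and each of its iterations satisfies \eqref{armijo}.
\end{lemma}

\begin{proof}
We have $\sum_j\alpha^{(j)}\|g^{(j)}\|^2\le2D$ and $\|g^{(j)}\|>\eps$, so the main steps have
total length at most $2D/\eps=2\eps/\gamma$. The short steps have total length at most
$N\delta\eps\le\eps/\gamma$. This proves the first claim. A short step has stepsize at most
$\delta\le1/16$, so it satisfies \eqref{armijo} by \eqref{smooth}.

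Consider main step $j$. Write $B=B_s$ and $g=g^{(j)}$, and let $\xi$ be any point of the sweep's
path. The vector $w$ is the average of $\nabla^2f\,d$ along the preceding short step, and the test
in (a) was passed. Hence $\|(\nabla^2f(\xi)-B)d\|\le\delta+r\le1.1\,\delta$. Also
$\|g-\hat g\|\le\delta\eps\le\delta\|g\|$ and $\|\nabla^2f(\xi)-B\|\le2$, so that
\begin{equation}\label{resid}
\|(\nabla^2f(\xi)-B)g\|\le1.1\,\delta(1+\delta)\|g\|+2\delta\|g\|\le4\delta\|g\|.
\end{equation}
An earlier main step $p<j$ did not complete the sweep, and so $\alpha^{(p)}=1/\mu_p\ge1$. The
short step that follows it changes the gradient by at most $\delta\eps$. Applying \eqref{resid}
to step $p$, we obtain
\begin{equation}\label{recur}
g^{(p+1)}=(I-B/\mu_p)\,g^{(p)}+e^{(p)},\qquad \|e^{(p)}\|\le5\delta\alpha^{(p)}\|g^{(p)}\|.
\end{equation}

Let $v$ be a unit eigenvector of $B$ with eigenvalue $\lambda>\mu_j$, and let $i$ be the
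corresponding index in \eqref{ampl}. Since $\mu_i=\lambda$, unrolling \eqref{recur} gives
\[
v^Tg=\sum_{p=i}^{j-1}v^Te^{(p)}\prod_{p<p'<j}\Big(1-\frac\lambda{\mu_{p'}}\Big).
\]
Both $|1-\theta|$ and $\sqrt\theta$ are at most $\max[1,\theta]$ for $\theta>0$. Thus
\eqref{ampl}, \eqref{recur} and the Cauchy--Schwarz inequality yield
\[
\lambda(v^Tg)^2\le25\delta^2\,\frac{e^{\sqrt n}\mu_j}\gamma
\Big(\sum_{p<j}\sqrt{\alpha^{(p)}}\,\|g^{(p)}\|\Big)^2
\le25\delta^2\,\frac{e^{\sqrt n}\mu_j}\gamma\,ND\le\frac{\mu_j\eps^2}{4n}.
\]
Summing over an orthonormal basis of eigenvectors shows that $g^TBg\le\frac54\mu_j\|g\|^2$. Since
$4\delta\le\gamma/4\le\mu_j/4$, we deduce from \eqref{resid} that
$g^T\nabla^2f(\xi)g\le\frac32\mu_j\|g\|^2$. Taylor's theorem and $\alpha^{(j)}\mu_j\le1$ now give
\eqref{armijo}.
\end{proof}

\subsection{Its complexity}

It remains to count the aborted sweeps. We use the determinant argument familiar from recursive
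least squares \cite{LW}.

\begin{theorem}\label{upper}
There is an absolute constant $\kappa$ with the following property. Let $\eps\le1/e$, and let $f$
satisfy \eqref{smooth} and be bounded below. From any starting point $x_0$, the above rule
satisfies \eqref{armijo} and
\begin{equation}\label{ub}
k(\eps)\le e^{\kappa\Psi}\Big[\big(f(x_0)-f(x_{k(\eps)})\big)\,\eps^{-3/2}+U\Big].
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that sweeps are used. Let $H_s$ be the Hessian at the first point of sweep $s$, and
let
\[
G_s=\omega^sI+\sum_{s'<s,\ s'\ \rm aborted}\omega^{s-1-s'}d_{s'}d_{s'}^T .
\]
The quadratic part of $E_s(B)$ is $\|BG_s^{1/2}\|_F^2$, and $B_s$ minimizes $E_s$ over a convex
set containing $H_s$. Hence $\|(H_s-B_s)G_s^{1/2}\|_F^2\le E_s(H_s)$. Lemma~\ref{sweep} gives
$\|H_sd_{s'}-w_{s'}\|\le(s-s')r$. Since $1-\omega\ge1/(2n)$ and $r\ge\eps$, we have
\[
E_s(H_s)\le n\omega^s+\frac{2r^2}{(1-\omega)^3}\le17n^3r^2
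\qquad\mbox{for }s\ge s_0=\lceil2n\log_2(1/\eps)\rceil .
\]
If a sweep $s\ge s_0$ is aborted, it follows that
\[
10n^{3/2}r<\|w_s-B_sd_s\|\le r+\sqrt{17}\,n^{3/2}r\,\big(d_s^TG_s^{-1}d_s\big)^{1/2}.
\]
Thus $d_s^TG_s^{-1}d_s>4$, and
$\det G_{s+1}=\omega^n(1+d_s^TG_s^{-1}d_s/\omega)\det G_s\ge2\det G_s$. For every other sweep,
$\det G_{s+1}\ge\frac12\det G_s$. On the other hand, the trace of $G_s$ never exceeds $2n$, so
$\det G_s\le2^n$.

Among the first $T$ sweeps that end, at most $(T+n)/2$ are therefore aborted with $s\ge s_0$. If
$S$ of these $T$ sweeps are completed, then $T\le2S+2s_0+n$. By Lemma~\ref{sweep}, $f$ never
increases and each completed sweep decreases it by at least $D/4$. Thus $k(\eps)$ is finite and
$S\le4\Delta/D$, where $\Delta=f(x_0)-f(x_{k(\eps)})$. A sweep has at most $2N$ iterations, and so
\begin{equation}\label{ub2}
k(\eps)\le2N(T+1)\le16N\gamma\,\Delta\,\eps^{-2}+20nNU.
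\end{equation}

Unit stepsizes satisfy \eqref{armijo} and give $k(\eps)\le2\Delta\eps^{-2}$, so \eqref{ub2} also
holds when $\gamma>1$. If $n\le U^2$, then $\Psi\ge\sqrt{n\log2}$ and $V\le\log(1+U^2/n)$. Hence
$n$, $N$ and $\gamma/\sqrt\eps$ are all at most $e^{C\Psi}$, and \eqref{ub2} implies \eqref{ub}.
If $n>U^2$, then $\Psi\ge U\sqrt{\log2}$, and \eqref{ub} follows from
$k(\eps)\le2\Delta\eps^{-2}$.
\end{proof}

This proves the upper bound in \eqref{mainA}. Because \eqref{ub} involves the decrease actually
achieved, the observation of \cite{GST} also applies to it.

\begin{corollary}
For each $n$, there is a rule, independent of $\eps$ and using only gradients, such that
$k(\eps)=o(\eps^{-3/2})$ for every $f$ that satisfies \eqref{smooth} and is bounded below.
\end{corollary}

\begin{proof}
Run the above rule with the accuracies $e^{-1},e^{-2},\ldots$ in turn, each stage starting where
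the previous one stopped. If stage $j$ decreases $f$ by $\Delta_j$, it takes at most
$e^{\kappa n}(\Delta_je^{3j/2}+j)$ iterations. The $\Delta_j$ are summable and so tend to zero.
The sum of these bounds over $j\le\lceil U\rceil$ is therefore $o(\eps^{-3/2})$.
\end{proof}

\section{How much better can another rule be?}\label{lower-s}

We now fix an arbitrary stepsize rule and construct a function on which it is slow. We first
prescribe the function near each iterate, as the iterates are produced, and then interpolate.

It is convenient to change the scale. Let $K$ be a large number. We construct a function $f$ such
that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{scaled}
\|\nabla^2f\|\le C_1K,\qquad\|\nabla^3f\|\le C_1,\qquad f(0)-\inf f\le C_1K^3,
\end{equation}
and $\|g_k\|\ge1$ for all $k$ up to some $\bar k$. We take $K=(2C_1\eps)^{-1/2}$. Then
$f(Kx)/(C_1K^3)$ belongs to $\calF_n$, and its gradients at the corresponding iterates have norm
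at least $2\eps$. The change of scale multiplies all stepsizes by the same constant and preserves
\eqref{armijo}. We may therefore apply the rule directly to $f$, and it suffices to bound $\bar k$
from below. Throughout, $\eps_0$ is small enough for $K$ to exceed the absolute constants that
occur.

\subsection{The example}

Choose $M\le n-2$ numbers $\lambda_1,\ldots,\lambda_M$ in the interval $[\max(M,2),K/4]$. The
function depends only on the variables $(z,t,y)\in\R\times\R\times\R^M$. The variable $z$ measures
progress, and $y$ carries the curvatures $\lambda_l$. The variable $t$ cancels all progress if the
rule takes a long step while $y$ is very large. We also allow $M=0$ for any $n$, in which case $t$
and $y$ are omitted.

Let $R=K^{18}$. Let $q(y)\in[0,1]$ be a fixed smooth function of $\|y\|/R$ that equals zero for
$\|y\|\le R$ and one for $\|y\|\ge2R$. At the iterate $x_k=(z_k,t_k,y_k)$, the rule receives the
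value and derivatives of
\begin{equation}\label{local}
F_k(z,t,y)=-(p_k+z-z_k)-K^2(a_k+t-t_k)\,q(y)
+\sum_{l=1}^M\Big[\tfrac12\lambda_ly_l^2+\lambda_l^{-4}\sin(y_l-\varphi_{l,k})\Big],
\end{equation}
where $p_0=a_0=\varphi_{l,0}=0$. Thus $\|g_k\|\ge1$, and the rule's stepsize $\alpha_k>0$ gives
\[
z_{k+1}=z_k+\alpha_k,\qquad t_{k+1}=t_k+\alpha_kK^2q(y_k).
\]
We call iteration $k$ a \emph{reset} if $t_{k+1}-t_k>K$. The parameters are then updated as
follows.
\begin{itemize}
\item At a reset, $p_{k+1}=0$ and $a_{k+1}=a_k$.
\item Otherwise $a_{k+1}=a_k+t_{k+1}-t_k$. Moreover, $p_{k+1}=p_k+\alpha_k$ if $\alpha_k\le1$, and
$p_{k+1}=p_k$ if $\alpha_k>1$.
\item If $\alpha_k\lambda_l<1/2$, then $\varphi_{l,k+1}=\varphi_{l,k}$. If not, $\varphi_{l,k+1}$
is chosen to maximize $|\partial F_{k+1}(x_{k+1})/\partial y_l|$.
\end{itemize}
We stop at the first index $\bar k$ such that $p_{\bar k}>K^3$ or $\bar k=\lfloor K^4/4\rfloor$.
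In both cases
\begin{equation}\label{trivial}
\bar k\ge K^3.
\end{equation}

\begin{lemma}\label{interp}
There is a smooth function $f$ that satisfies \eqref{scaled} and coincides with $F_k$ near $x_k$
for all $k\le\bar k$.
\end{lemma}

\begin{proof}
Fix a smooth function $\zeta$, supported in $(-\frac12,\frac12)$, with $\zeta(\tau)=\tau$ near
zero. Given $\rho>0$ and points $\tau_0\le\cdots\le\tau_s$, we define their \emph{$\rho$-ramp} $A$
as follows. It vanishes at $\tau_0$ and has slope one on each interval $[\tau_j,\tau_{j+1}]$ of
length at most $\rho$. On a longer interval,
\[
A(\tau)=A(\tau_j)+\rho\,\zeta\big((\tau-\tau_j)/\rho\big)+\rho\,\zeta\big((\tau-\tau_{j+1})/\rho\big).
\]
On the two outer half-lines, $A(\tau)=A(\tau_j)+\rho\,\zeta((\tau-\tau_j)/\rho)$ with $j=0$ and
$j=s$ respectively. Then $A$ is smooth and has slope one near each $\tau_j$. Its value at $\tau_j$
is the total length of the preceding intervals of length at most $\rho$. Moreover,
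$|A|\le A(\tau_s)+C\rho$, and its derivative of order $i=1,2,3$ is bounded by $C\rho^{1-i}$.

Let $a(t)$ be the $K$-ramp of $t_0,\ldots,t_{\bar k}$, so that $|a|\le CK^5$. The function
$-K^2a(t)q(y)$ agrees with the second term of \eqref{local} near $x_k$. The derivatives of $q$ of
order $i\le3$ are bounded by $CR^{-i}$. Hence this function has second derivatives bounded by $CK$
and third derivatives bounded by $C$. It vanishes for $\|y\|\le R$, and elsewhere its modulus is at
most $CK^7\le\frac12\sum_l\lambda_ly_l^2$.

The resets divide the iterates into consecutive groups, whose ranges in $t$ are separated by gaps
longer than $K$. For $t$ in the range of a group, let $P(z,t)$ be the $1$-ramp of that group's
values $z_k$. Extend this definition to the two outer half-lines using the first and last groups.
Across each gap, take a convex combination of the two adjacent ramps. The weight is a fixed smooth
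step, constant near both ends and rescaled to the gap. The ramps are bounded by $K^3+C$, and the
weight's derivative of order $i\le3$ is bounded by $CK^{-i}$. Hence $|P|\le CK^3$,
$\|\nabla^2P\|\le CK$ and $\|\nabla^3P\|\le C$. Also, $-P$ agrees with the first term of
\eqref{local} near $x_k$.

Finally, let $S_l(z,y_l)$ equal $\lambda_l^{-4}\sin(y_l-\varphi_{l,k})$ at $z=z_k$. Interpolate in
the same way on each $[z_k,z_{k+1}]$, and let $S_l$ be independent of $z$ on the outer half-lines.
The phase changes only on intervals of length at least $1/(2\lambda_l)$. Thus $S_l$ and its
derivatives up to order three are bounded by $C/\lambda_l\le C/M$. The function
\[
f=-P(z,t)-K^2a(t)q(y)+\sum_{l=1}^M\Big[\tfrac12\lambda_ly_l^2+S_l(z,y_l)\Big]
\]
has all the required properties.
\end{proof}

Since the rule is deterministic, it produces the iterates $x_0,\ldots,x_{\bar k}$ when applied to
$f$.

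\subsection{Long steps require many short ones}

If $\bar k=\lfloor K^4/4\rfloor$, then $\bar k\ge\eps^{-2}/C$. This implies both lower bounds of
Theorem~\ref{main}, because $\Psi\le U$ and $b\le1/4$. We assume from now on that
$p_{\bar k}>K^3$ and $M\ge1$. Observe that
\begin{equation}\label{far}
\alpha_k\le1/K\quad\mbox{if iteration $k$ is not a reset and }\|y_k\|\ge2R.
\end{equation}
Let $k_1$ be the index following the last reset, or zero if there is none. Then
$\sum_{k_1\le k<\bar k}\min[\alpha_k,1]>K^3$, and the iterations described in \eqref{far}
contribute at most $K^3/4$ to this sum. There is therefore a last index $k_2\in[k_1,\bar k]$ with
$\|y_{k_2}\|<2R$, and $\sum_{k_1\le k<k_2}\min[\alpha_k,1]\ge K^3/2$. For $\Lambda\ge1$ and
$c\in(0,1]$, define
\[
Q(\Lambda,c)=\sum_{k_1\le k<k_2}\min[\alpha_k\Lambda,1]^c .
\]
This quantity is nondecreasing in $\Lambda$, and
\begin{equation}\label{Qrange}
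K^3/2\le Q(\Lambda,c)\le\bar k .
\end{equation}
Let $g_{l,k}=\partial f(x_k)/\partial y_l$ and $X_{l,k}=\log\max[1,\lambda_l^5|g_{l,k}|]$. Since
$a_k\le K^5$, we have
\begin{equation}\label{gl}
g_{l,k}=\lambda_ly_{l,k}+\lambda_l^{-4}\cos(y_{l,k}-\varphi_{l,k})+\nu_{l,k},
\qquad|\nu_{l,k}|\le CK^7/R\le\tfrac12K^{-10}.
\end{equation}
In particular,
\begin{equation}\label{ceiling}
X_{l,k}\le25\log K\quad\mbox{whenever }\|y_k\|<2R.
\end{equation}

\begin{lemma}\label{block}
Suppose that the $\lambda_l$ include the block $\Lambda e^{ih}$, $i=1,\ldots,m$, where
$\Lambda\ge\max(m,2)$ and $W=mh\ge1$. Let $\beta\ge1$ and $0<c'<c<\frac12$ satisfy \eqref{cond}.
Let $e_k$ be the largest value of $[X_{l,k}-\beta]_+$ over the members of the block with
$\alpha_k\lambda_l\ge1/2$, or zero if there is none. Then
\begin{equation}\label{blockineq}
(1-2c)\,Q(\Lambda,c)\le26\log K+\sum_{k_1\le k<k_2}e_k
+\frac{4c^2}{c'(c-c')}\,e^{-(c-c')W}\,Q(\Lambda,c').
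\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be as in Lemma~\ref{kernel} with $\eta=\Lambda^{-5}\le1/m\le h$. Consider one member
$\lambda$ of the block and one iteration. We drop the indices, mark new values by a plus sign and
set $\theta=\alpha\lambda$. Then $\lambda y^+=\lambda y-\theta g$.

If $\theta<1/2$, the phase is unchanged, and \eqref{gl} gives
$|g^+|\ge(1-\theta-\eta\theta)|g|-K^{-10}$. Since $\lambda\le K$, this implies that
$(1+K^{-5})e^{X^+}\ge(1-\theta-\eta\theta)e^X$, and so
\[
X^+-X\ge\log(1-\theta)-4\eta\theta-K^{-5}=\psi(\theta)-K^{-5}.
\]
If $\theta\ge1/2$, the choice of the phase and \eqref{gl} give
\[
|g^+|=|\lambda y^++\nu^+|+\lambda^{-4}\ge\max\big[\,|1-\theta|\,|g|-K^{-10},\ \lambda^{-4}\big].
\]
Using the first bound when $X>0$ and the second when $X=0$, we obtain
\[
X^+-X\ge\log\min\big[|1-\theta|,\lambda\big]-K^{-5}.
\]
In this case we also have $X^+-X\ge-X\ge-\beta-e_k$.

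Now let $\bar\alpha_k=\min[\alpha_k,2/\Lambda]\le1$. Because $\lambda>\Lambda$, we have
$|1-\bar\alpha_k\lambda|\le\min[|1-\theta|,\lambda]$. Moreover $\bar\alpha_k=\alpha_k$ when
$\theta<1/2$. In all cases, therefore,
\begin{equation}\label{incr}
X_{l,k+1}-X_{l,k}\ge\psi(\bar\alpha_k\lambda_l)-K^{-5}-e_k .
\end{equation}
Give the member $\Lambda e^{ih}$ the weight $2c^2he^{-cih}$, and let $\Phi_k$ be the weighted sum
of the $X_{l,k}$ over the block. The weights sum to at most $2c\le1$. We apply Lemma~\ref{kernel}
with $\theta=\bar\alpha_k\Lambda$ to \eqref{incr} and find that
\[
\Phi_{k+1}-\Phi_k\ge(1-2c)\min[\alpha_k\Lambda,1]^c
-\frac{4c^2e^{-(c-c')W}}{c'(c-c')}\min[\alpha_k\Lambda,1]^{c'}-K^{-5}-e_k .
\]
It remains to sum over $k_1\le k<k_2$. There are at most $K^4$ terms, $\Phi_{k_1}\ge0$, and
$\Phi_{k_2}\le25\log K$ by \eqref{ceiling}.
\end{proof}

\subsection{Arbitrary rules}

We now prove \eqref{mainB}, with $\kappa_3=100C_0$. If $n<800C_0+2$, then $\eps^{-b}$ is bounded
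by an absolute constant, and \eqref{trivial} with $M=0$ suffices. Otherwise we use a single block,
with
\[
M=m=\min\big[n-2,\lfloor\log^3K\rfloor\big],\qquad\Lambda=\log^3K,\qquad\Lambda e^W=K/4,
\qquad\beta=25\log K.
\]
If $k_1\le k<k_2$ and $\alpha_k\lambda_l\ge1/2$, then $\alpha_k\ge2/K$, so $\|y_k\|<2R$ by
\eqref{far}. Hence $e_k=0$ by \eqref{ceiling}. Define
\[
A=\frac{50C_0\log^2K}m,\qquad c=\frac1{1+\sqrt{1+A}},\qquad c'=\frac1{\log K},
\]
so that $Ac^2=1-2c$. Since $m\ge800C_0$, we have $\sqrt A\le\frac14\log K$. Thus $c\ge2c'$ and
$c\beta\ge1$. As $h\le(\log K)/m$, we get $C_0ch(c\beta+1)\le2C_0c^2h\beta\le Ac^2$, which is
\eqref{cond}. Also $1-2c\ge\min[A,1]/6\ge1/(6\log K)$. Then \eqref{Qrange} and \eqref{blockineq}
give
\[
\frac{K^3}{12\log K}\le26\log K+C(\log K)\,e^{-cW}\,\bar k,
\qquad\mbox{whence}\qquad\bar k\ge\frac{K^{3+c}}{C\log^{7/2}K}.
\]
If $m=n-2$, then $A\le\kappa_3U^2/n$ and $c\ge2b$. If $m=\lfloor\log^3K\rfloor$, then
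$1-2c\le C/\log K$, and so $K^c\ge K^{1/2}/C\ge K^{2b}/C$. In both cases
$\bar k\ge\eps^{-3/2-b}/(CU^{7/2})$, which proves \eqref{mainB}. \qed

\subsection{Armijo rules}

We finally prove the lower bound in \eqref{mainA}. For an Armijo rule, summing \eqref{armijo} and
using \eqref{scaled} gives
\begin{equation}\label{energy}
\sum_{k<\bar k}\alpha_k\|g_k\|^2\le4C_1K^3 .
\end{equation}
This allows a smaller $\beta$ for the smaller curvatures, and we exploit it with several blocks.

Fix an absolute constant $\sigma\in(0,\frac14]$ with $C_0(12\sigma^2+\sigma)\le\frac12$, and an
integer $m_0$ with $e^{\sigma\sqrt{m_0}/4}\ge64$. Let $n_0\ge m_0+2$ be a large absolute constant.
For $n<n_0$, the bound follows from \eqref{trivial}. For $n>U^2/25$, we use only
$\lfloor U^2/25\rfloor$ variables, which changes $\Psi$ by at most a constant factor. We may thus
assume that $n_0\le n\le U^2/25$. Since $\log(K/4)\ge0.4\,U$, the integers
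\[
J=\min\left[\Big\lfloor\frac{n-2}{m_0}\Big\rfloor,\
\Big\lfloor\log_2\frac{\log(K/4)}{\sqrt n}\Big\rfloor\right]
\qquad\mbox{and}\qquad m=\Big\lfloor\frac{n-2}J\Big\rfloor
\]
satisfy $J\ge1$, $m\ge m_0$ and $J\sqrt m\ge\sqrt{nJ}/C\ge\Psi/C$. For $j=1,\ldots,J+1$, define
\[
W_j=2^{j-1-J}\log(K/4),\qquad\Lambda_j=e^{W_j},\qquad c_j=\frac{\sigma\sqrt m}{W_j},
\qquad Q_j=Q(\Lambda_j,c_j).
\]
Then $W_1\ge\sqrt n$, so $\Lambda_j\ge n$ and $c_j\le\frac14$. Moreover
$\Lambda_{j+1}=\Lambda_j^2$, $c_{j+1}=c_j/2$ and $\Lambda_{J+1}=K/4$. We take as curvatures the
$M=Jm$ numbers $\Lambda_je^{iW_j/m}$, for $1\le i\le m$ and $1\le j\le J$.

We apply Lemma~\ref{block} to block $j$ with $c=c_j$, $c'=c_{j+1}$ and $\beta=12W_j$. Condition
\eqref{cond} holds by the choice of $\sigma$. If $\lambda_l$ is in this block and
$\alpha_k\lambda_l\ge1/2$, then $g_{l,k}^2\le2\Lambda_j^2\alpha_k\|g_k\|^2$. Hence
\[
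e_k\le\Big[\tfrac12\log\big(2\alpha_k\|g_k\|^2/\Lambda_j^2\big)\Big]_+
\le\frac{\alpha_k\|g_k\|^2}{n^2}.
\]
With \eqref{energy} and $Q(\Lambda_j,c_{j+1})\le Q_{j+1}$, inequality \eqref{blockineq} becomes
\[
\tfrac12Q_j\le26\log K+\frac{4C_1K^3}{n^2}+16\,e^{-\sigma\sqrt m/2}\,Q_{j+1}.
\]
For $n_0$ and $K$ large, the first two terms on the right sum to at most $K^3/8\le Q_j/4$. It
follows that $Q_{j+1}\ge e^{\sigma\sqrt m/4}Q_j$. By \eqref{Qrange},
\[
\bar k\ge Q_{J+1}\ge\tfrac12K^3e^{\sigma J\sqrt m/4}\ge\tfrac12K^3e^{\Psi/C}.
\]
This completes the proof of Theorem~\ref{main}. \qed

\section{Conclusion}

For functions with Lipschitz gradient and Hessian, fixing the function improves the best
complexity of deterministic stepsize rules from $\eps^{-7/4+o(1)}$ to $o(\eps^{-3/2})$. The
distinction drawn in \cite{GST} thus changes the exponent itself. The improved exponent survives
exactly as long as the number of variables is $o(\log^2(1/\eps))$.

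Our lower bounds do not conflict with results for a fixed function, because the examples depend
on $\eps$ and on the rule. They do not cover randomized rules, negative stepsizes, or linesearches
that reject trial points. The upper bound counts evaluations in exact arithmetic and assumes known
Lipschitz constants, and we do not propose the rule of Section~\ref{upper-s} for practical use.

Two questions remain within our model. We have not found the exact exponent when
$n/\log^2(1/\eps)$ tends to a positive constant. We also do not know whether the lower bound in
\eqref{mainA} holds without the Armijo condition.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AGZ} N.~Agarwal, S.~Goel and C.~Zhang. Acceleration via fractal learning rate schedules.
\emph{Proceedings of ICML}, 2021.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding
stationary points II: first-order methods. \emph{Mathematical Programming}, 185, 2021.
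\bibitem{CGT10} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the complexity of steepest descent,
Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems.
\emph{SIAM Journal on Optimization}, 20(6), 2010.
\bibitem{CGT12} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the oracle complexity of
first-order and derivative-free algorithms for smooth nonconvex minimization.
\emph{SIAM Journal on Optimization}, 22(1), 2012.
\bibitem{CBS} S.~Chewi, S.~Bubeck and A.~Salim. On the complexity of finding stationary points of
smooth functions in one dimension. \emph{Proceedings of ALT}, 2023.
\bibitem{Fle} R.~Fletcher. A limited memory steepest descent method.
\emph{Mathematical Programming}, 135, 2012.
\bibitem{GST} S.~Gratton, C.-K. Sim and Ph.~L. Toint. Refining asymptotic complexity bounds for
nonconvex optimization methods, including why steepest descent is $o(\eps^{-2})$ rather than
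$\calO(\eps^{-2})$. arXiv:2408.09124, 2024.
\bibitem{HeJia} C.~He and X.~Jiang. Gradient descent achieves $\calO(\eps^{-7/4})$ convergence.
arXiv:2611.31917, 2026.
\bibitem{HinJia} O.~Hinder and Y.~Jiang. Asymptotic lower bounds for continuous optimization.
arXiv:2609.34303, 2026.
\bibitem{Kel} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant and H.~Yuan.
Big-step-little-step: efficient gradient methods for objectives with multiple scales.
\emph{Proceedings of COLT}, 2022.
\bibitem{LW} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with
applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10(1),
1982.
\bibitem{MMS} C.~Musco, C.~Musco and A.~Sidford. Stability of the Lanczos method for matrix
function approximation. \emph{Proceedings of SODA}, 2018.
\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global
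performance. \emph{Mathematical Programming}, 108, 2006.
\bibitem{OPW} W.~Ou, A.~Paudice and X.~Wang. Finding stationary points in fixed dimension: the
optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex
optimization. arXiv:2606.05438, 2026.
\bibitem{ZLS} H.~Zhou, C.~Liu and T.~Suzuki. Gradient descent is optimal for nonconvex
optimization when $d\ge7$. arXiv:2612.39689, 2026.
\end{thebibliography}
}

\end{document}
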